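# JFedZO: Exact Zero-Order Federated Learning at a Fixed Probe Length, and an Exponential Gap Between Forward and Central Differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zero-order federated methods measure the change of a loss along a random direction at a probe length $\mu$. For fixed $\mu$, standard guarantees stop at gradient norm of order $L\mu$, where $L$ is the smoothness constant. We ask whether the measurement itself forces this floor. For central differences it effectively does: accuracy $\epsilon\ll L\mu$ requires $\Omega((cL\mu/\epsilon)^{d-1})$ probes in dimension $d$. For forward differences it does not. We give an estimator that cancels the distant evaluation exactly in expectation, in every dimension $d\ge2$. With exact losses and initial gap $\Delta$, it reaches an $\epsilon$-stationary point with $O(d\Delta L^5\mu^4\epsilon^{-6})$ probes. If a direction may be used at two base points, $O(d\Delta L^3\mu^2\epsilon^{-4})$ probes suffice. In high dimension, both rates are optimal up to logarithms among all randomized algorithms that use these probes. For single probes we also determine the optimal dependence on sampling noise.

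**Keywords:** federated learning; zero-order optimization; smoothing bias; lower bounds

## 1. Introduction

Federated learning trains a common model on data held by many devices [1]. When gradients are unavailable, a device can draw a sample $\vartheta$ and a uniform unit vector $v$, and measure
$$F_i(x+\mu v,\vartheta)-F_i(x,\vartheta).\tag{1}$$
Multiplying by $dv/\mu$ estimates the gradient of a smoothed loss. The guarantee for FedZO [2] therefore contains a term proportional to $L^2\mu^2$ that does not decrease with time.

Lu, Gao, Zhang and Xu [3] add recursive momentum and an adaptive matrix, and obtain FAFedZO. Their Theorem 1 has an unusual feature: every term containing $\mu$ tends to zero. It thus promises exact stationarity at a fixed probe length.

That statement fails in general. Take $d=1$ and $F_i(x,\vartheta)=L(\mu/2\pi)^2\sin(2\pi x/\mu)$. All assumptions of [3] hold and every difference (1) vanishes. The method therefore stays at $x_0=0$, where the derivative is $L\mu/2\pi$.

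The claim nevertheless raises a natural question. *In dimension $d\ge2$, can some other use of the measurements (1) reach arbitrary accuracy with $\mu$ fixed, and at what cost?*

**Contributions.**

- We remove the floor by moving the base point slightly and changing the vector that multiplies (1). The probe length and the law of $v$ are unchanged.
- We prove matching lower bounds. Up to logarithms, they hold even for exact losses, where an algorithm can return to earlier endpoints and chain its differences.
- We show that central differences, and all other stencils that stay at distance $\mu$ from the base point, need exponentially many probes.

Section 2 reviews earlier work, and Section 3 gives the model and the algorithm. Section 4 states the results, Section 5 discusses their scope, and Section 6 concludes. The proofs are in Appendix A.

## 2. Related Work

**Zero-order Optimization**

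The spherical smoothing identity appears in [4]. Standard nonconvex guarantees shrink $\mu$ with the target accuracy [5], and the unbiased estimators of [6] use arbitrarily short probes. Existing comparisons favor central differences, for their smaller bias under higher smoothness [7] or their smaller variance [8]. At a fixed probe length we find the opposite ordering.

Akhavan et al. [9] obtain $O(d^2\epsilon^{-6})$ from function values whose additive noise has a bounded second moment. The measurements (1) do not supply such values. We borrow their use of the spherical Poincaré inequality.

**Lower Bounds**

Randomly rotated chains come from Carmon et al. [10]. The closest result is that of Xia and Yuan [11]. For unrestricted queries in suitable regimes, they prove $\Omega(d\epsilon^{-4})$ for stochastic values and $\Omega(dL\Delta\epsilon^{-2})$ for exact values. For the probes (1), our exact-value bound is larger by $(L\mu/\epsilon)^4$, up to logarithms.

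Like [11], we combine a chain, a separate block of hidden directions, and a stagewise simulation. A radially localized linear signal is also used in [12], and the information inequality we need is in [13]. The new ingredients are the cancelling estimator and the proof that one fixed smooth function can act as fresh noise against adaptive, chained probes (Lemma A6).

## 3. Problem Formulation and Algorithm Design

### 3.1. Federated Optimization at a Fixed Probe Length

There are $Q$ devices, and
$$f=\frac1Q\sum_{i=1}^Qf_i,\qquad f_i(x)=\mathbb E_\vartheta F_i(x,\vartheta),\qquad x\in\mathbb R^d,\quad d\ge2.$$

Fix $\mu>0$. In a *$q$-probe*, the algorithm chooses a device $i$ and at most $q$ *base points*. A fresh sample $\vartheta$ and an independent uniform unit vector $v$ are then drawn. The algorithm sees $v$ and the difference (1) at each base point $p$. We call $p+\mu v$ an *endpoint*.

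The estimator of FedZO uses single probes ($q=1$). The momentum step of FAFedZO, which evaluates (1) at two consecutive iterates, is a paired probe ($q=2$).

### 3.2. Algorithm Design of JFedZO

Let $0<h\le\mu/8$, and let $u$ be a uniform unit vector independent of $(v,\vartheta)$. The device jitters its base point to $x\pm hu$. Put
$$s_\pm=\pm hu+\mu v,\qquad \omega_\pm=\pm\Big(u-\frac{\langle u,s_\pm\rangle}{\|s_\pm\|^2}s_\pm\Big),\qquad\gamma=\mathbb E\|\omega_+\|^2,$$
$$Y_\pm=F_i(x+s_\pm,\vartheta)-F_i(x\pm hu,\vartheta).$$
The constant $\gamma$ depends only on $d$ and $h/\mu$. Let $Y'$ be an independent copy of $Y_+$, and define
$$\hat g^{(1)}=-\frac d{\gamma h}(Y_+-Y')\omega_+,\qquad
\hat g^{(2)}=-\frac d{2\gamma h}\sum_\pm(Y_\pm-Y')\omega_\pm.\tag{2}$$
The estimator $\hat g^{(q)}$ costs two $q$-probes.

The usual estimator extracts its signal from the endpoint, and the base point serves only as a baseline. In (2) these roles are exchanged, because $\omega_\pm$ has mean zero given the endpoint.

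**Algorithm 1** JFedZO (jittered FedZO)

1. **Input:** $q$, jitter $h$, batch size $b$, number of rounds $T$, and $x_0=0$.
2. **For** $t=0,\dots,T-1$:
   - Each device $i$ uploads the average $n_{t,i}$ of $b$ independent copies of $\hat g^{(q)}$ at $x_t$.
   - The server broadcasts $x_{t+1}=x_t-\frac1{LQ}\sum_in_{t,i}$.
3. **Output:** $\hat x$, chosen uniformly from $x_0,\dots,x_{T-1}$.

## 4. Convergence Analysis of JFedZO Method

We use the first five assumptions of [3], grouped as follows. Throughout, $c$ and $C$ denote positive absolute constants.

**Assumption 1.** *$f(0)-\inf f\le\Delta$, and every $F_i(\cdot,\vartheta)$ is $L$-smooth.*

**Assumption 2.** *$\mathbb E\nabla F_i(x,\vartheta)=\nabla f_i(x)$ and $\mathbb E\|\nabla F_i(x,\vartheta)-\nabla f_i(x)\|^2\le\sigma_g^2$.*

**Assumption 3.** *$\|\nabla f_i(x)-\nabla f(x)\|\le\sigma_h$.*

No bound is imposed on the gradients or on the variance of the loss values.

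**Definition 1.** *An output $\hat x$ is $\epsilon$-stationary if $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.*

Write
$$V=L^2\mu^2+\sigma_g^2+d\min\{\sigma_g,L\mu\}^2,\qquad\Lambda_1=(L\mu/\epsilon)^2,\qquad\Lambda_2=1.$$

**Theorem 1.** *Under Assumptions 1–3, let $q\in\{1,2\}$ and $0<\epsilon\le L\mu/4$. Set*
$$h=\frac\epsilon{2L},\qquad T=\Big\lceil\frac{4L\Delta}{\epsilon^2}\Big\rceil,\qquad b=\Big\lceil\frac{Cd\Lambda_q(V+\sigma_h^2)}{Q\epsilon^2}\Big\rceil.$$
*Then Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$. It uses $T$ communication rounds and $2bT$ probes per device.*

**Theorem 2.** *Let $\ell=\ln(d(L\mu+\sigma_g)/\epsilon)$, and suppose*
$$\epsilon\le c\min\{L\mu,\sqrt{L\Delta}\},\qquad d\ge C\ell L\Delta/\epsilon^2.$$
*Consider a randomized algorithm that makes at most $N$ $q$-probes in total. Suppose its output is $\epsilon$-stationary on every instance with identical devices that satisfies Assumptions 1–2.*

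*(i) For $q\in\{1,2\}$, even if only exact losses $F_i(\cdot,\vartheta)=f$ are considered,*
$$N\ge\frac c{\ell^3}\cdot\frac{dL\Delta\,\Lambda_q\,L^2\mu^2}{\epsilon^4}.$$

*(ii) For $q=1$,*
$$N\ge c\,\frac{dL\Delta\,\Lambda_1\big(\sigma_g^2+d\min\{\sigma_g,L\mu\}^2\big)}{\epsilon^4}.$$

**Theorem 3.** *Let $d\ge2$ and $\epsilon\le c\min\{L\mu,\sqrt{L\Delta}\}$. Replace (1) by an oracle that reveals $f$ exactly on $\{p+tv:|t|\ge\mu\}$. Any number of base points may share a direction, provided they are chosen before it is drawn. Finding an $\epsilon$-stationary point then requires at least*
$$\tfrac12(cL\mu/\epsilon)^{d-1}$$
*base points, even for functions satisfying Assumption 1 with $\frac L4I\preceq\nabla^2f\preceq\frac{3L}4I$.*

**Remark 1.** Suppose that $\sigma_h^2=O(V)$ and that $Q$ is small enough for the rounding of $b$ to cost only a constant factor. In the regime of Theorem 2, the single-probe complexity is then $\widetilde\Theta(d\Delta L^3\mu^2V\epsilon^{-6})$. If $\sigma_g\ge L\mu/\sqrt d$, the two bounds agree up to constants.

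**Analysis of computational complexity**

For exact losses on identical devices, in the regime of Theorem 2, the results are as follows.

| Measurement | Number of probes |
|---|---|
| Forward difference, one base point | $\widetilde\Theta\big(dL\Delta\epsilon^{-2}(L\mu/\epsilon)^4\big)$ |
| Forward difference, two base points | $\widetilde\Theta\big(dL\Delta\epsilon^{-2}(L\mu/\epsilon)^2\big)$ |
| Central difference | $\Omega\big((cL\mu/\epsilon)^{d-1}\big)$ |

In particular, no algorithm using paired probes of fixed length has complexity $O(d\epsilon^{-3})$ uniformly in $d$ and $\epsilon$.

## 5. Discussion

The lower bounds concern algorithms that fix their base points before the direction is drawn, as FedZO and FAFedZO do. They do not apply to an algorithm that chooses its directions or sees the loss at the base point itself.

Theorem 2 requires high dimension, as do the bounds in [10,11]. It does not cover a direction shared by more than two base points, such as one broadcast to many devices. We do not claim optimal dependence on $\sigma_h$, or on $\sigma_g$ for paired probes. The work is theoretical and reports no experiments.

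## 6. Conclusion

A fixed probe length does not force an error floor in dimension $d\ge2$. The forward difference contains the loss at the base point, and JFedZO isolates that contribution at nearly optimal cost. Stencils that omit the base point need exponentially many probes.

## Appendix A

We first analyze the estimator. Let $f_i^h(x)$ be the average of $f_i$ over the ball $B(x,h)$. Then $\|\nabla f_i^h-\nabla f_i\|\le Lh$, and the divergence theorem gives $\nabla f_i^h(x)=\frac dh\mathbb E[f_i(x+hu)u]$ [4].

**Lemma A1.** *We have $\gamma\ge1/3$ and $\mathbb E\hat g^{(q)}=\nabla f_i^h(x)$ for $q=1,2$.*

**Proof.** Since $\|\omega_+\|^2=\mu^2(1-\langle u,v\rangle^2)/\|s_+\|^2$, we get $\gamma\ge(1-1/d)(8/9)^2\ge1/3$.

The law of $(u,v)$ is invariant under simultaneous orthogonal maps. Hence $\mathbb E[\omega_+\mid s_+]$ is fixed by every orthogonal map that fixes $s_+$, so it is parallel to $s_+$. It is also perpendicular to $s_+$, and is therefore zero. In the same way, $\mathbb E[\omega_+\mid u]$ is a constant multiple of $u$, and the constant is $\mathbb E\langle\omega_+,u\rangle=\gamma$. Thus
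$$\mathbb E[Y_+\omega_+]=-\gamma\,\mathbb E[f_i(x+hu)u],\qquad\mathbb E[Y'\omega_+]=0.$$
The pair $(Y_-,\omega_-)$ has the same law as $(Y_+,\omega_+)$, which gives the claim for both estimators. ∎

**Lemma A2.** *$\mathbb E\|\hat g^{(q)}\|^2\le Cd\,(\mu/h)^{4-2q}\,(\|\nabla f_i(x)\|^2+V)$.*

**Proof.** On the unit sphere, $\operatorname{Var}g\le\mathbb E\|\nabla g\|^2/(d-1)$, and this inequality tensorizes. The gradient of $Y_+$ in $v$ is $\mu\nabla F_i(x+s_+,\vartheta)$. Its gradient in $u$ has norm at most $hL\mu$. Therefore
$$\mathbb E_\vartheta\operatorname{Var}_{u,v}Y_+\le\frac{C\mu^2}d\big(\|\nabla f_i(x)\|^2+\sigma_g^2+L^2\mu^2\big).$$

Let $D=F_i(\cdot,\vartheta)-f_i$, which is $2L$-smooth. Then
$$\mathbb E_{u,v}Y_+-\mathbb EY_+=\mathbb E_{u,v}[D(x+hu+\mu v)-D(x+hu)].$$
The linear Taylor term averages to zero, so this quantity is at most $L\mu^2$ in absolute value. Integrating $\nabla D$ along the probe also bounds its second moment by $\mu^2\sigma_g^2$. Hence
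$$\operatorname{Var}Y_+\le C\mu^2(\|\nabla f_i(x)\|^2+V)/d.$$
Since $\|\omega_+\|\le1$ and $\mathbb E(Y_+-Y')^2=2\operatorname{Var}Y_+$, the case $q=1$ follows.

For $q=2$, write the sum in (2) as
$$(Y_+-Y_-)\omega_++(Y_--Y')(\omega_++\omega_-).$$
Here $\|\omega_++\omega_-\|\le\sin\angle(s_+,s_-)\le3h/\mu$. The function $Y_+-Y_-$ is odd and $2hL\mu$-Lipschitz in $u$, so its second moment is at most $4h^2L^2\mu^2/(d-1)$. These two bounds give the claim. ∎

**The hard instances.** Lemmas A3–A7 use normalized units. We assume that $\mu\ge C$, that $m\ge1$ is an integer, that $d\ge Cm\ell$, and that $d,N\le e^{4\ell}$. The noise level is $\sigma$.

Write $x=(z,w)$ with $w\in\mathbb R^n$ and $n=\lfloor d/2\rfloor$. Draw a uniformly random orthonormal family $e_1,\dots,e_m$ in the $z$-space, and put $y_j=\langle e_j,z\rangle$. Independently draw *keys* $a_1,\dots,a_m\sim\mathcal N(0,I_n/n)$.

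For a constant $R\ge2$ and $M=2R+5$, fix the following smooth functions on $\mathbb R$.

- $\kappa$ takes values in $[0,1]$, equals $1$ on $(-\infty,1]$, and vanishes on $[4,\infty)$.
- $\Theta$ is nondecreasing, vanishes on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.
- $G\ge0$ is nondecreasing, $G'$ has compact support, and $G'\ge3$ on $[-1,5]$.
- $\varphi$ vanishes on $(-\infty,1]$ and equals $2M$ on $[M,\infty)$. It satisfies $0\le\varphi'\le3$, and $\varphi(y)\ge2y-4$ for $y\le M$.

Only $\varphi$ depends on $R$. Put $\Phi(y)=\int_0^y\varphi$ and $H(x)=\frac12\|x\|^2-\sum_j\Phi(y_j)$. With $k=k(x)$ the least index such that $y_k<M$, set
$$W(x)=\kappa\Big(\frac{\|\nabla H(x)\|^2}{R^2}\Big)\Big[10\langle a_k,w\rangle+\Theta(\langle a_k,w\rangle)G(y_k)\Big].$$
If there is no such index, set $W(x)=0$. For $\rho=C_2\sqrt m$, define
$$f(x)=\tfrac12\|x\|^2-\kappa(\|z\|^2/\rho^2)\Big[\sum_j\Phi(y_j)+W(x)\Big]+\nu(x).\tag{A1}$$

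Call the instance *admissible* if all $\|a_j\|\in[1/2,2]$ and the smooth function $\nu$ satisfies
$$\nu=0\text{ on }\{\|w\|\le\mu/64\},\quad|\nu|\le\|w\|^2/4,\quad\|\nabla\nu\|\le\|w\|/2,\quad\|\nabla^2\nu\|\le1.\tag{A2}$$

**Lemma A3.** *For suitable constants $R$ and $C_2$, every admissible $f$ is $C$-smooth and satisfies $f(0)-\inf f\le Cm$. Moreover, $\|\nabla f(x)\|<1$ implies $\|z\|<\rho$ and $y_m\ge M$.*

**Proof.** If some $y_j=M$, then $\|\nabla H\|\ge M>2R$. So $k(x)$ is locally constant near $\{\|\nabla H\|\le2R\}$, and $W$ is smooth. On that set, $\|w\|\le2R$.

Since $\|\nabla^2H\|\le2$, the cutoff in $W$ has gradient $O(1/R)$. The bracket in $W$ is $O(R)$ and has gradient $O(1)$. Thus $\|\nabla W\|\le C_1$ with $C_1$ independent of $R$. Fix $R=C_1+2$. The function
$$\|\nabla H\|^2=\|x\|^2-\sum_j\big(2y_j\varphi(y_j)-\varphi(y_j)^2\big)$$
has bounded Hessian, so $W$ does too.

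On $\{\|z\|\le2\rho\}$, the bracket in (A1) is $O(\rho\sqrt m)$, with gradient $O(\sqrt m)$ and Hessian $O(1)$. Its product with the cutoff therefore has bounded Hessian and gradient at most $C_3\sqrt m$, where $C_3$ is independent of $C_2\ge1$. Take $C_2=C_3+2M+2R$. The smoothness and gap bounds follow.

Now suppose $\|\nabla f(x)\|<1$. If $\|w\|\ge\mu/64$, then $W$ vanishes near $x$ and $\|\nabla_wf\|\ge\|w\|/2\ge1$. So $\|w\|<\mu/64$, and $\nu$ vanishes near $x$. If $\|z\|\ge\rho$, then $\|\nabla f\|\ge\rho-C_3\sqrt m\ge1$. So $\|z\|<\rho$, and $f=H-W$ near $x$. It follows that $\|\nabla H\|<R$, and the cutoff in $W$ equals one near $x$.

Suppose $k=k(x)$ exists. If $\langle a_k,w\rangle\le2$, the derivative of $f$ along $a_k/\|a_k\|$ is at most $4-5=-1$. Otherwise, its derivative along $e_k$ is
$$y_k-\varphi(y_k)-G'(y_k)\le\min\{y_k,4-y_k\}-G'(y_k)\le-1.$$
Both cases contradict $\|\nabla f(x)\|<1$, so all $y_j\ge M$. ∎

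For $1\le k\le m$, put
$$o_k=\Big(2M\sum_{j<k}e_j,\,0\Big),\qquad\psi_k(x)=10\,\kappa(\|x-o_k\|^2/R^2)\,w.$$
Define $f^{[k]}$ by building (A1) from the indices $j<k$ only, with the same $\rho$ and $\nu$, and then subtracting $\langle a_k,\psi_k\rangle$. Call $x$ *$k$-quiet* if $\|z\|\ge2\rho$, or if $y_j\le1$ for all $j\ge k$.

**Lemma A4.** *If $x$ is $k$-quiet, then $f(x)=f^{[k]}(x)$, unless $x\in B(o_k,2R)$ and $\langle a_k,w\rangle>1$.*

**Proof.** The case $\|z\|\ge2\rho$ is immediate. Otherwise, the indices $j\ge k$ contribute nothing to $H$ or $\nabla H$ at $x$.

If $k(x)<k$, the two versions of $W$ agree and $\psi_k(x)=0$. If $k(x)=k$, then $\nabla H(x)=x-o_k$, and the outer cutoff equals one on $B(o_k,2R)$. In that case the two functions differ only by the term containing $\Theta$. ∎

**Three ways to mask the key.** Let $r=1/8$ and $\chi(x)=1-\kappa(64\|w\|^2/r^2)$. Thus $\chi=0$ for $\|w\|\le r/8$ and $\chi=1$ for $\|w\|\ge r/4$. We use three families of instances.

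**(a)** Take $\nu=0$ and $F=f+\langle\xi,x\rangle$, with a fresh $\xi\sim\mathcal N(0,\sigma^2I_d/d)$ for each probe.

**(b)** Take $\nu=0$ and $F=f+c\mu\min\{\sigma,\mu\}\,\xi\,\chi(x/\mu)$, with a fresh $\xi$ of density $\cos^2(\pi\xi/2)$ on $[-1,1]$.

**(c)** Take $F=f$ and $\nu(x)=s\,(\chi\tau Z)(x/\mu)$, where
$$\lambda=C_0\ell,\qquad\tau(x)=(1+e^{-2\lambda}\|x\|^2)^{-1/2},\qquad s=\frac{c\mu^2}{\sqrt{d\lambda^3}}.$$
Here $Z$ is a centered Gaussian field with covariance $K(x-x')=e^{-\lambda\|x-x'\|^2/2}$. It is drawn once, as part of the instance.

In (a) and (b), the noise has mean zero, is $1$-smooth, and has gradient variance at most $\sigma^2$.

**Lemma A5.** *In each family, the instance is admissible with probability at least $9/10$.*

**Proof.** The condition on the keys fails with probability at most $2me^{-cn}$.

For (c), let $j\le2$ and consider the process $\lambda^{-j/2}D^jZ(x)[u,\dots,u]$ indexed by $x$ and unit vectors $u$. Its variance is at most $3$. Its $L^2$ increments are at most $C(\sqrt\lambda\|x-x'\|+\|u-u'\|)$. By Dudley's entropy bound, its expected absolute supremum over $\|x\|\le2^ie^\lambda$ is at most $C\sqrt{d(\lambda+i)}$.

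On the $i$th dyadic shell, $\chi\tau$ and its first two derivatives are $O(2^{-i})$. Summing over $i\ge0$ gives $\mathbb E\|\chi\tau Z\|_{C^2}\le C\sqrt{d\lambda^3}$. If the constant in $s$ is small, Markov's inequality gives (A2) with probability at least $19/20$. ∎

**Interpolation in family (c).** Until the end of Lemma A6, all points are divided by $\mu$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and write $K_p=K(\cdot-p)$.

Consider at most $N$ probes. If probe $t$ has distinct base points $p,p'$, put
$$\delta_t=\min\{1,\sqrt\lambda\|p-p'\|\},\qquad E_tg=\Big(g(p),\frac{g(p')-g(p)}{\delta_t}\Big).$$
If it has one base point, put $E_tg=g(p)$. Define
$$\mathcal L_tg=E_t[g(\cdot+v_t)-\varrho_tg],\qquad\varrho_t=\frac{\chi\tau}{\tau(\cdot+v_t)},\qquad\mathcal L=(\mathcal L_t)_t.$$

A *cascade* with source $p_0$ and active set $I$ creates *centers* as follows. At probe $t$, it creates $p_0+v_t$ if $t\in I$. It also creates $p+v_t$ for each of its earlier centers $p$ at distance less than $r/2$ from a base point of probe $t$.

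For each base point $p$ of each probe $t$, we use a cascade with source $p$ and active set $\{t\}$. We also use a *main cascade*. Its source $o$ has zero $w$-part, and its active set $\{t\ge t_0\}$ contains at most $N_0$ probes.

Let $S_t$ consist of $o$, the base points up to probe $t$, and all endpoints and centers from before probe $t$. Call probe $t$ *separated* if the $w$-part of $p+v_t-\tilde p$ has norm at least $r$ for all $p,\tilde p\in S_t$.

While all probes are separated, the centers of each cascade are at least $r$ apart. Indeed, new centers are far from old ones by separation, and they are a common translate of points that are already $r$ apart. So each cascade gains at most three centers per probe, and $|S_t|\le CN^2$.

**Lemma A6.** *Suppose all probes are separated. For $t\ge t_0$, let $\tilde\psi_t:\mathbb R^d\to\mathbb R^n$ be bounded by $C$, be $C\mu$-Lipschitz, and be supported in $B(o,r/32)$. Put $\tilde\psi_t=0$ for $t<t_0$. Then $\mathcal L$ is onto, and some $g\in\mathcal H^n$ satisfies*
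$$\mathcal L_tg=E_t\tilde\psi_t\ \text{ for all }t,\qquad\|g\|^2\le CN_0\mu^{2q-2}.$$

**Proof.** Call a quantity *negligible* if it is $O(e^{-c\lambda})$ with constants independent of $C_0$. Taking $C_0$ large makes $N^3$ times any negligible quantity as small as needed. All estimates below hold equally for vector-valued functions.

*Step 1: atoms.* An *atom* centered at $p_0$ is an element of $\operatorname{span}\{K_p,K_{p'}\}$ with $p,p'\in B(p_0,r/8)$. The functions
$$K_p\quad\text{and}\quad\frac{K_{p'}-K_p}{\min\{1,\sqrt\lambda\|p-p'\|\}}$$
have norms of order one. The cosine of their angle is at most $1/\sqrt2$ in absolute value. So a unit atom has bounded coefficients in this basis.

By the mean value theorem, a unit atom and its gradient are negligible outside $B(p_0,r/4)$. By the reproducing property, unit atoms with centers at least $r$ apart have negligible inner product.

If the base points of probe $t$ are within $r/16$ of each other, every data vector equals $E_t\alpha$ for an atom $\alpha$ of comparable norm. If they are farther apart, then $\delta_t=1$, and multiples of $K_p$ and $K_{p'}$ reproduce the data with negligible relative error.

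*Step 2: copying.* Take a cascade and atoms $\alpha_t$ ($t\in I$) of norm at most one, centered at its source. Put $\alpha_t=0$ for $t\notin I$. Attach to the center $p_0+v_t$ the translate $\alpha_t(\cdot-v_t)$. When a center $p$ produces $p+v_t$, attach to the new center the translate of the atom at $p$.

Translation preserves norms, so repeated copying causes no growth. Let $g$ be the sum of the attached atoms. By Step 1, $\|g\|^2$ is at most twice the number of centers. We claim that
$$\mathcal L_tg=E_t\alpha_t+O(Ne^{-c\lambda}).\tag{A3}$$

Separation shows that the following contributions to $\mathcal L_tg$ are negligible:

- atoms created after probe $t$, at its base points and endpoints;
- atoms created before probe $t$, at its endpoints;
- atoms created at probe $t$, at its base points.

Older atoms that are not copied at probe $t$ have centers at least $r/2$ from its base points, so they are negligible there too.

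What remains is $E_t\alpha_t$, plus $E_t[(1-\varrho_t)\alpha]$ for each copied atom $\alpha$. Where $\|w\|\ge r/4$, the function $1-\varrho_t$ and its gradient are $O(e^{-\lambda})$, while $|\alpha|\le1$ and $\|\nabla\alpha\|\le\sqrt\lambda$. Elsewhere $\alpha$ and its gradient are negligible, because its center has $\|w\|\ge r$, and $\varrho_t$ is bounded in $C^1$. This proves (A3).

*Step 3: exact interpolation.* Apply Steps 1 and 2 to each coordinate vector of the data space, using the cascades whose sources are base points. This gives a linear map $S$ with
$$\|S\|\le CN,\qquad\|\mathcal LS-\mathrm{Id}\|\le CN^2e^{-c\lambda}\le1/2.$$
Hence $\mathcal L$ has a right inverse of norm at most $CN$.

Finally, $\|E_t\tilde\psi_t\|\le C\mu^{q-1}$. Up to negligible relative error, this data comes from one atom centered at $o$. Indeed, if the base points are more than $r/16$ apart, at most one of them carries a nonzero value. If they are closer and the data is nonzero, both lie in $B(o,r/8)$.

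Apply Step 2 to the main cascade, which has at most $3N_0$ centers. Removing the residual with the right inverse adds at most $CN^{5/2}e^{-c\lambda}\mu^{q-1}$ to the norm. This proves the bound; for $N_0=0$, take $g=0$. ∎

**The simulation.** Run the algorithm against a simulator that keeps a *stage* $k$, initially $1$. If a base point or endpoint of a probe satisfies
$$\|w\|\le2R,\qquad\langle a_k,w\rangle>1,\tag{A4}$$
the simulator increases $k$ by one. It stops if $k=m+1$. Otherwise it answers the probe using $f^{[k]}$ in place of $f$.

For the families (a), (b) and (c) respectively, define
$$\theta=\frac d{\sigma^2\mu^2},\qquad\theta=\frac1{\mu^2\min\{\sigma,\mu\}^2},\qquad\theta=\frac{\mu^{2q-2}}{s^2}.$$
Families (a) and (b) are used only with $q=1$ and $\sigma>0$. Put $N_0=\lfloor c_1n^2/\theta\rfloor$ for a small constant $c_1$. Call a stage *short* if it ends within the budget $N$ after at most $N_0$ answers.

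**Lemma A7.** *Each stage is short with probability at most $1/20$.*

**Proof.** Fix $k$ and modify the simulation as follows. Once stage $k$ begins, answer $N_0$ probes with $f^{[k]}$ regardless of (A4), record the points of one more probe, and stop. Also stop at the budget, or just before answering a probe that is not separated. Here $o=o_k/\mu$, and $t_0$ is the first probe of stage $k$.

The $w$-part of $v_t$ has density at most $(d/2\pi)^{n/2}$. It therefore lies in a given ball of radius $r$ with probability at most $(edr^2/n)^{n/2}\le2^{-n}$. Since $S_t$ is determined before $v_t$ is drawn, separation fails with probability at most $CN^52^{-n}$.

Let $\mathcal T$ consist of the algorithm's random seed, the frame, the keys $a_1,\dots,a_{k-1}$, and the recorded directions and answers. Applying the Gaussian logarithmic Sobolev inequality to the posterior of $a_k$, as in [13], bounds the mutual information:
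$$I(a_k;\mathcal T)\le\frac J{2n},\qquad J=\mathbb E\|\nabla_{a_k}\ln p(\mathcal T\mid a_k)\|^2.$$
The score is a sum of martingale differences, so $J$ is the expected sum of the traces of the conditional Fisher information matrices. We show that $J\le CN_0\theta$.

At a separated endpoint, $\psi_k=0$ and $\chi(\cdot/\mu)=1$. So an answer depends on $a_k$ only through $\langle a_k,\psi_k(p)\rangle$ at its base point $p$, and $\|\psi_k\|\le20R$.

In (a), the noise in each answer has variance $\sigma^2\mu^2/d$, which gives the bound.

In (b), $\psi_k(p)\ne0$ implies $\chi(p/\mu)=0$. The noise is then $c\mu\min\{\sigma,\mu\}\xi$. The density of $\xi$ has a Lipschitz square root and Fisher information $\pi^2$, which again gives the bound.

In (c), divide all points by $\mu$, subtract the known part of each answer, and divide the answer by the value of $\tau$ at its endpoint. The data of probe $t$ is then equivalent to
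$$s\,\mathcal L_tZ+E_t\langle a_k,\tilde\psi_t\rangle,\qquad\tilde\psi_t(p)=\mathbf 1_{\{t\ge t_0\}}\frac{\psi_k(\mu p)}{\tau(p+v_t)}.$$
These functions satisfy the hypotheses of Lemma A6.

Let $\Sigma=s^2\mathcal L\mathcal L^*$, which is invertible, and let $\Psi$ be the matrix multiplying $a_k$. Given $a_k$ and the past, the next answers are Gaussian, with covariance independent of $a_k$. By the block Cholesky factorization of $\Sigma$, the conditional Fisher traces sum to
$$\operatorname{tr}(\Psi^\top\Sigma^{-1}\Psi)=s^{-2}\min\{\|g\|^2:g\in\mathcal H^n,\ \mathcal Lg=\Psi\}.$$
Lemma A6 bounds this by $CN_0\theta$.

Thus $I(a_k;\mathcal T)\le Cc_1n$ in all three families. Let $\mathcal E$ be the event that a recorded point of stage $k$ satisfies (A4). If $a_k$ were independent of $\mathcal T$, this event would have probability at most $4Ne^{-n/(8R^2)}\le e^{-n/(16R^2)}$. The data processing inequality therefore gives
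$$\mathbb P(\mathcal E)\le\frac{16R^2(Cc_1n+\ln2)}n.$$
A short stage implies $\mathcal E$ or a failure of separation. For small $c_1$, the total probability is at most $1/20$. ∎

### Proof of Theorem 1

Let $\bar n_t=\frac1Q\sum_in_{t,i}$. Assumption 3 gives $\frac1Q\sum_i\|\nabla f_i\|^2\le\|\nabla f\|^2+\sigma_h^2$. By Lemmas A1 and A2, the choice of $b$, and $V\ge\epsilon^2$,
$$\mathbb E\big[\|\bar n_t-\nabla f(x_t)\|^2\mid x_t\big]\le\frac{\epsilon^2}4+\frac{\epsilon^2}8+\frac18\|\nabla f(x_t)\|^2.$$
Smoothness gives
$$f(x_{t+1})\le f(x_t)-\frac1{2L}\|\nabla f(x_t)\|^2+\frac1{2L}\|\bar n_t-\nabla f(x_t)\|^2.$$
Taking expectations and summing over $t$,
$$\frac78\,\mathbb E\|\nabla f(\hat x)\|^2\le\frac{2L\Delta}T+\frac{3\epsilon^2}8\le\frac{7\epsilon^2}8.\qquad∎$$

### Proof of Theorem 2

We first work in normalized units, with $N\le m(N_0+1)/2$. If the simulator reaches stage $m+1$, then at least $m/2$ stages are short. By Lemma A7 and Markov's inequality, this has probability at most $1/10$.

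While in stage $k$, the simulator has used no $e_j$ with $j\ge k$. Given its history, each such vector is uniform on a sphere in a subspace of dimension at least $d/4$. By the spherical cap bound, a new base point, endpoint or output fails to be $k$-quiet with probability at most $me^{-cd/m}$. A union bound shows that, with probability at least $9/10$, all these points are quiet for the stage in which they are proposed.

On this event, Lemma A4 shows that the simulated answers equal the true ones. This includes a probe that raises the stage from $k$ to $k+1$, because its points are $k$-quiet and hence lie outside $B(o_{k+1},2R)$.

By Lemmas A3 and A5, with probability at least $7/10$ the instance is admissible and the true output has $\|\nabla f(\hat x)\|\ge1$. Hence some fixed admissible instance has $\mathbb E\|\nabla f(\hat x)\|\ge7/10$.

Now let $L_0\ge1$ bound the smoothness of the normalized sample losses, and let $\Delta_0m$ bound the gap. Replace $F$ by $2\epsilon\varsigma F(\cdot/\varsigma)$, where
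$$\varsigma=\frac{2\epsilon L_0}L,\qquad m=\Big\lfloor\frac{L\Delta}{4L_0\Delta_0\epsilon^2}\Big\rfloor.$$
The normalized probe length is $L\mu/(2L_0\epsilon)$, and the normalized noise level is $\sigma_g/(2\epsilon)$. The hypotheses of the theorem give the standing conditions of the lemmas, since any budget below the claimed bounds is at most $e^{4\ell}$.

The rescaled instance satisfies Assumptions 1–2 and has $\mathbb E\|\nabla f(\hat x)\|\ge1.4\epsilon$. A successful algorithm therefore needs $N\ge cmd^2/\theta$. Family (c) gives (i). The larger of the bounds from families (a) and (b) gives (ii). ∎

### Proof of Theorem 3

Fix a unit vector $u$, and set
$$g_0(x)=\frac L4\|x\|^2,\qquad g_1(x)=g_0(x)-8\epsilon\langle u,x\rangle\,\kappa(4\|x\|^2/r_0^2).$$
With $r_0=C\epsilon/L\le\mu/2$, the perturbation has Hessian of norm at most $L/4$ and vanishes for $\|x\|\ge r_0$. Both functions satisfy the stated Hessian bounds and have gap at most $128\epsilon^2/L\le\Delta$. Moreover, $\|\nabla g_1(x)\|\ge8\epsilon-\frac32\|\nabla g_0(x)\|$, so
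$$\|\nabla g_0(x)\|+\|\nabla g_1(x)\|\ge5\epsilon\quad\text{for all }x.\tag{A5}$$

Run the algorithm on $g_0$. If a base point has $\|p\|\le\mu/2$, its revealed set misses the perturbation. Otherwise, meeting the perturbation requires $\sin\angle(p,v)\le2r_0/\mu$.

The squared sine has law $\mathrm{Beta}(\frac{d-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$. So each base point meets the perturbation with probability at most $(2r_0/\mu)^{d-1}$.

With at most $\frac12(\mu/2r_0)^{d-1}$ base points, the runs on $g_0$ and $g_1$ thus coincide with probability at least $1/2$. By (A5), one of the two expected gradient norms is at least $5\epsilon/4>\epsilon$. ∎
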